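\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{Local Posterior Contraction from Data Sketching in\\ Varying Coefficient Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random sketch replaces $N$ observations from a varying coefficient model by $M$ linear combinations, each of which mixes distant locations. Guhaniyogi, Baracaldo and Banerjee (2025) obtained the integrated $L_2$ contraction rate $M^{-\xi/(2\xi+d)}$ for the resulting posterior, using a basis tuned to a global smoothness $\xi$. We show that the same compressed likelihood supports optimal inference locally and uniformly. With one prior that does not involve $\xi$, the posterior contracts on each part of the domain at the rates set by the smoothness in that part: $M^{-\xi/(2\xi+d)}$ in $L_2$ and, simultaneously, $(\log M/M)^{\xi/(2\xi+d)}$ in the supremum norm. Elsewhere the coefficients need only be bounded. The result allows arbitrarily small $\xi>0$, an unknown error variance and Gaussian sketches of any size $M\le N$. For $M=O(\sqrt N)$ it also covers the Hadamard and Clarkson--Woodruff sketches, under symmetric errors with two moments. We prove that no data oblivious sketch can improve either rate, and that no Gaussian prior attains both.
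\end{abstract}

\noindent\textbf{Keywords:} Cavity method, Minimax rate, Posterior contraction, Random compression matrix, Spatial adaptation, Varying coefficient models.

\section{Introduction}\label{sec:intro}

We study how much local information about a functional regression survives Bayesian data sketching. In data sketching, the responses and the predictors are multiplied by a random matrix with few rows, and a standard model is fitted to the result. Every compressed record then combines observations from all over the domain. It is therefore unclear whether a good fit in one region can coexist with a poor fit in another, or whether the posterior is accurate at every location and not just on average.

We work with the varying coefficient model
\begin{equation}\label{eq:model}
y_i=x_i^{\T}w(u_i)+\epsilon_i,\qquad i=1,\dots,N,
\end{equation}
with index points $u_i\in\cD=[0,1)^d$, predictors $x_i\in\R^P$ and coefficient function $w:\cD\to\R^P$. A static coefficient is a constant component of $w$. \citet{GBB}, henceforth GBB, compress (\ref{eq:model}) by an $M\times N$ matrix $\Phi$ and place a Gaussian prior on the coefficients of a basis expansion of $w$. Their main theorem gives contraction in integrated $L_2$ distance at the rate $M^{-\xi/(2\xi+d)}$. It assumes that $w$ has smoothness $\xi$ on all of $\cD$, that the size of the basis is chosen from $\xi$, that the errors are Gaussian with known variance, and that $M=o(N)$. It also imposes two structural conditions on $\Phi$.

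We strengthen this theorem in four ways.
\begin{enumerate}[(i)]
\item \emph{Loss.} The posterior contracts in the supremum norm at the rate $(\log M/M)^{\xi/(2\xi+d)}$, and it keeps the $L_2$ rate with no logarithmic factor.
\item \emph{Adaptation.} The prior does not depend on $\xi$, and both rates are governed by the local smoothness. Outside the region considered, $w$ may be any bounded measurable function.
\item \emph{Sketches and errors.} All properties of $\Phi$ are proved from its distribution. We cover Gaussian sketches with any $M\le N$, and fast sketches at the size $M\asymp\sqrt N$ that GBB recommend. The variance is unknown, and the errors may be heteroscedastic, heavy tailed or dependent, to the extent stated in Assumption~(D).
\item \emph{Optimality.} Both rates are minimax among all sketches that are independent of the data.
\end{enumerate}
We keep the likelihood of GBB and change the prior. A change is necessary, because no Gaussian prior achieves (i), even when $\xi$ is known.

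For uncompressed varying coefficient models, contraction in $L_2$-type losses has been studied under Gaussian process priors \citep{GLSS}, spline priors \citep{Bai} and tree ensembles \citep{VCBART,Ghosh}. Under compression, \citet{Halverson} treat reduced-rank regression. We know of no earlier supremum norm or spatially adaptive result for a sketched posterior. In white noise, \citet{HRS} give one spike-and-slab prior that adapts exactly in the supremum norm and another that does so in $L_2$; see also \citet{GaoZhou} and \citet{Yoo}. \citet{RR} prove spatial adaptation for several priors. \citet{SH} constructs a frequentist estimator that is optimal in both losses by truncating wavelet coefficients. Our prior combines the sparse slab of \citet{HRS} with a Bayesian form of this truncation, built from uniform series priors like those of \citet{GN} and \citet{Castillo}.

The main difficulty has no counterpart in these papers. Without compression the likelihood is a product over disjoint regions. With compression, the fitting error outside a region acts as extra noise inside it, and this noise depends on $\Phi$ through the posterior. We control it by comparing the posterior with a version from which the region has been removed. This is the cavity method of statistical physics \citep{MPV}, which has been applied to high-dimensional Bayesian regression by \citet{Barbier} and \citet{SaenzSur}. We need it for all regions at once, with small failure probabilities. For Gaussian sketches we combine it with conditioning on linear images of a Gaussian matrix, as in \citet{BM}.

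Our lower bound adapts the information calculation of \citet{PW}; see also \citet{RM}. Those authors assume a bound on the expected projection onto the rows of the sketch, which the random design makes unnecessary here. Methods that use the predictors to decide how the responses are compressed, such as that of \citet{YPW}, observe different data and are not subject to the bound.

Section~\ref{sec:model} specifies the compressed model and the prior. Section~\ref{sec:theory} states the contraction theorem and the optimality results, and Section~\ref{sec:summary} lists what remains open. The Appendix contains the proofs.

\section{Bayesian Compressed Varying Coefficient Models}\label{sec:model}

\subsection{Model construction}\label{sec:construction}

For $f:\cD\to\R^P$ write $Xf=(x_i^{\T}f(u_i))_{i\le N}$ and $Af=\Phi Xf$. As in GBB, inference uses the compressed response $y_\Phi=\Phi y$ and the working likelihood
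\begin{equation}\label{eq:lik}
N(y_\Phi\mid Aw,\ \sigma^2I_M).
\end{equation}

Let $\cQ_l$ be the partition of $\cD$ into half-open dyadic cubes of side $2^{-l}$. We write $l(Q)$ for the level of a cube and $|Q|$ for its volume. Choose an integer $l_0=l_0(M)\ge0$ with $l_0=o(\log M)$, and call the cubes of $\cQ_{l_0}$ \emph{tiles}. For $l_0=0$ the only tile is $\cD$, and for $l_0\to\infty$ the tiles shrink to points. Let $\bar l$ be the largest integer with $2^{\bar ld}\le M/(\log M)^2$, and put $\cQ=\bigcup_{l_0\le l\le\bar l}\cQ_l$. For large $M$ this set has at most $M$ elements.

Fix an integer $q\ge1$. A \emph{polynomial} will always be $\R^P$-valued and of degree less than $q$ in each variable. Polynomials form a space of dimension $k=Pq^d$. For a cube $Q$ with lower corner $u_Q$, let $B_Q(u)$ be the $P\times k$ matrix that vanishes off $Q$ and, on $Q$, has as columns the coordinate vectors of $\R^P$ multiplied by the monomials in $2^{l(Q)}(u-u_Q)$. We set
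\begin{equation}\label{eq:basis}
w(u)=\sum_{Q\in\cQ}B_Q(u)\gamma_Q .
\end{equation}

Let $\mathcal U(\tau)$ be the uniform distribution on the $\ell_1$-ball of radius $\tau$ in $\R^k$, with $\mathcal U(0)$ the point mass at zero. Fix $K\ge10^5k$; we have not tried to optimize this constant. The prior is independent across tiles. On a tile $T$, we draw a resolution $J_T$ and then, independently for the cubes $Q\subseteq T$ in $\cQ$, an indicator and a coefficient:
\begin{equation}\label{eq:prior}
\begin{gathered}
\pi(J_T=J)\propto\exp(-K2^{Jd}|T|),\quad l_0<J\le\bar l,\qquad z_Q\sim\mathrm{Bernoulli}(M^{-K}),\\
\gamma_Q\mid z_Q,J_T\ \sim\ (1-z_Q)\,\mathcal U(\tau_{J_T,l(Q)})+z_Q\,\mathcal U(3^{l(Q)}),
\end{gathered}
\end{equation}
where
\[
\tau_{J,l}=(2^{Jd}/M)^{l/(2J)}\ \text{ for } l\le J,\qquad \tau_{J,l}=0\ \text{ for } l>J .
\]
Independently, $\sigma^2\sim IG(a_\sigma,b_\sigma)$ with fixed hyperparameters. We call $Q$ a \emph{slab cube} if $z_Q=1$.

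The narrow component fits weak signal spread over many cubes, as the $L_2$ rate requires. Its bounded support keeps it from fitting isolated extremes of the noise. The slab component corrects large local errors, as the supremum norm rate requires.

\subsection{Posterior and predictive inference}

We denote by $\Pi_N$ the posterior obtained from (\ref{eq:lik}). It depends on the data only through $y_\Phi$ and the matrices $AB_Q$, $Q\in\cQ_{\bar l}$, since the coarser basis functions are combinations of the finest ones. The conditional mean of a new response at $(u_0,x_0)$ is $x_0^{\T}w(u_0)$. A supremum norm bound for $w$ therefore controls predictions at all new locations and all bounded predictor values together.

\section{Posterior contraction from data sketching}\label{sec:theory}

\subsection{Definitions and Notations}

For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For functions, $\|f\|_2^2=\int_{\cD}|f|^2$, $\|f\|_\infty=\sup_{\cD}|f|$ and $\|f\|_N^2=|Xf|^2/N$. The \emph{design} is $(u_i,x_i)_{i\le N}$. The true coefficient function is $w^*$, and $\E^*$, $\Prob^*$ refer to the joint law of the data and the sketch. All limits are taken as $N\to\infty$ with $M=M_N\to\infty$ and $M\le N$.

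For a cube $T$, let $\cF_\xi(T,L)$ be the H\"older ball of functions $T\to\R^P$ whose partial derivatives of order at most $m=\lceil\xi\rceil-1$ are bounded by $L$, those of order $m$ being $(\xi-m)$-H\"older with constant $L$. The two rates are
\[
\theta_N(\xi)=M^{-\xi/(2\xi+d)},\qquad \bar\theta_N(\xi)=(\log M/M)^{\xi/(2\xi+d)} .
\]

Let $\bar V$ be the space of functions that are polynomial on each cube of $\cQ_{\bar l}$. It supports the prior, and $\dim\bar V\le kM/(\log M)^2$. Let $w^\circ$ be a $\|\cdot\|_N$-projection of $w^*$ on $\bar V$, and define
\[
r=X(w^*-w^\circ),\qquad \zeta=\Phi(\epsilon+r),\qquad \eta=w-w^\circ .
\]
Then $r\perp X\bar V$ and $y_\Phi-Aw=\zeta-A\eta$. For a subspace $V\subseteq\bar V$ and $v\in\R^M$, put
\[
\|v\|_V=\sup\{\langle Af,v\rangle:\ f\in V,\ M\|f\|_N^2\le1\}.
\]

A \emph{local model} at a cube $R\in\cQ$ is specified by a level $l_0<J\le\bar l$ and a set $S\subseteq\{Q\in\cQ:Q\subseteq R\}$. Its space $V=V(R,J,S)\subseteq\bar V$ is spanned by $w^\circ1_R$, the restrictions to $R$ of the piecewise polynomials on $\cQ_J$, and the polynomials on the cubes of $S$. Its weight is
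\[
\Delta(V)=2^{Jd}|R|+(1+\#S)\log M .
\]
For large $M$,
\begin{equation}\label{eq:kraft}
\dim V\le k\Delta(V),\qquad \sum_{R,J,S}e^{-3\Delta(V)}\le M\bar l\,M^{-3}(1+M^{-3})^M\to0 .
\end{equation}
Suppose $R$ lies in the tile $T$, and let $S_R$ be the set of slab cubes contained in $R$. Then $\eta1_R\in V(R,J_T,S_R)$. We write $\Delta_R$ for the weight of this model.

\subsection{Assumptions, Framework and Main Results}

Fix $L,\kappa>0$ and $\xi_0\in(0,q]$. None of these is used by the prior.

\begin{enumerate}[(A)]
\item The function $w^*$ is measurable and $\|w^*\|_\infty\le L$. On each tile $T$ of some collection, called the \emph{regular} tiles, $w^*|_T\in\cF_{\xi_T}(T,L)$ for some $\xi_T\in[\xi_0,q]$.
\item The pairs $(u_i,x_i)$ are i.i.d. The density of $u_i$ lies between $\kappa^{-1}$ and $\kappa$, $|x_i|\le\kappa$, and $\E(x_ix_i^{\T}\mid u_i)\succeq\kappa^{-1}I$.
\item The joint law of the design and the errors does not depend on $w^*$, and $|\epsilon|^2/N\to\sigma_*^2\in(0,\infty)$ in probability.
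\item The sketch is independent of the data, and one of the following holds. The conditions on the errors are conditional on the design.
\begin{itemize}
\item[(D1)] The entries of $\Phi$ are i.i.d.\ $N(0,1/N)$, and $\E e^{a^{\T}\epsilon}\le\exp\{\sigma_*^2N|a|^2/(2M)\}$ for all $a\in\R^N$.
\item[(D2)] The entries of $\Phi$ are i.i.d.\ $N(0,1/N)$, and $\E\,\epsilon\epsilon^{\T}\preceq\kappa NM^{-2}I$.
\item[(D3)] $M^2\le\kappa N$ and $\Phi=\Psi\operatorname{diag}(\omega_1,\dots,\omega_N)$, where the $\omega_i$ are i.i.d.\ uniform signs independent of $\Psi$. The columns $\psi_i$ of $\Psi$ satisfy $|\psi_i|^2=M/N$, and $\Prob(\|\Psi\|\le2)\to1$. The errors are independent and symmetric with variances at most $\kappa$.
\end{itemize}
\end{enumerate}

The eigenvalue condition in (B) makes the components of $w$ identifiable. No smoothness of the design distribution is needed. Condition (D1) contains the setting of GBB, since i.i.d.\ Gaussian errors satisfy it for every $M\le N$. It also admits correlated Gaussian errors whose covariance has norm up to $\sigma_*^2N/M$. When $M=O(\sqrt N)$, condition (D2) asks only that $\|\E\,\epsilon\epsilon^{\T}\|$ be bounded. Condition (D3) covers matrices with i.i.d.\ entries $\pm N^{-1/2}$ and the subsampled randomized Hadamard transform based on \citet{AC}. It also covers the sketch of \citet{CW}, scaled by $\sqrt{M/N}$, which has one nonzero entry per column.

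We do not use Assumptions (C) and (E) of GBB, which the Gaussian sketch does not satisfy as they are stated. The first bounds $\|\Phi\Phi^{\T}-I\|_F^2$ by a multiple of $M/N$, whereas this quantity concentrates around $M(M+1)/N$. The second requires a two-sided norm equivalence for all vectors, which fails on the kernel of $\Phi$.

The proofs examine one cube at a time. Let $T$ be a regular tile, and write $\xi=\xi_T$ when working inside it. A cube $R\subseteq T$ in $\cQ$ is \emph{small} if $M|R|2^{-2l(R)\xi}\le\log M$. A \emph{test cube} is a regular tile or a small cube. We put
\[
\Lambda_R=M|R|\,\theta_N(\xi)^2\ \text{ for a tile},\qquad \Lambda_R=\log M\ \text{ for a small cube}.
\]
For large $M$ no tile is small, and $\Lambda_R\ge\log M$ for every test cube. The \emph{inner parameters} of $R$ are $(z_Q,\gamma_Q)_{Q\subseteq R}$, together with $J_R$ if $R$ is a tile. All other parameters, including $\sigma^2$, form the \emph{outer parameter} $\vartheta=\vartheta_R$. It determines $\eta1_{R^c}$. For a small cube we shall consider outer parameters with
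\begin{equation}\label{eq:J}
2^{J_T(2\xi+d)}\le C_1M,
\end{equation}
where $C_1\ge1$ is a constant to be chosen. The effective noise level is $\sigma_0^2=\sigma_*^2+|r|^2/N$, which lies in $[\sigma_*^2,\sigma_*^2+\kappa^2L^2]$.

Positive constants $c,C$ may change from line to line. They depend only on $d,P,q,K,L,\kappa,\xi_0,\sigma_*,a_\sigma,b_\sigma$ and, in statements about small cubes, on $C_1$. All statements are for large $M$ and are uniform over the choices allowed by (A). The three lemmas below assume (A)--(D). The first collects the properties of the design and the sketch.

\begin{lemma}\label{lem:sketch}
With probability tending to one, the following hold.
\begin{enumerate}[(a)]
\item Every $Q\in\cQ$ contains at most $CN|Q|$ index points, and $c|Q|\sup_Q|p|^2\le\|p1_Q\|_N^2\le C|Q|\sup_Q|p|^2$ for all polynomials $p$. Moreover $\|w^\circ\|_\infty\le C$, and $\sup_T|w^\circ-w^*|\le C2^{-\bar l\xi_T}$ on each regular tile.
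\item $\frac12M\|f\|_N^2\le|Af|^2\le2M\|f\|_N^2$ for all $f\in\bar V$.
\item $0.9\le|\zeta|^2/(M\sigma_0^2)\le1.1$ and $\|\zeta\|_{\bar V}^2\le M/\log M$.
\item $\|\zeta\|_V^2\le\sigma_0^2\{1800k\Delta(V)+\Lambda_R\}$ for every test cube $R$ and every local model $V$ at $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sketch}.
\end{proof}

The second lemma is a conditional, local form of the prior mass condition of \citet{GGV}.

\begin{lemma}\label{lem:prior}
Let $R$ be a test cube, and let $\vartheta$ satisfy (\ref{eq:J}) if $R$ is small. Then
\[
\pi\Big(M|R|\sup_R|w-w^*|^2+\Delta_R\le C\Lambda_R\ \Big|\ \vartheta\Big)\ge e^{-C\Lambda_R},
\qquad \int e^{(K-2)\Delta_R}\,d\pi(\cdot\mid\vartheta)\le e^{C\Lambda_R}.
\]
Under Lemma~\ref{lem:sketch}(a), also $\pi(\|\eta\|_\infty\le1/M)\ge e^{-CM/\log M}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prior}.
\end{proof}

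The fitting error outside $R$ enters the likelihood of the inner parameters through the vector $b_R=A(\eta1_{R^c})$. We measure its effect by the \emph{leakage}
\[
\lambda_R(\vartheta)=\max_V\big\{\|b_R\|_V^2/\sigma_0^2-\Delta(V)\big\}_+,
\]
where $V$ ranges over the local models at $R$. Without compression the leakage would be zero. Let $\Theta_R$ be the set of outer parameters that satisfy
\[
\sigma_0^2/2\le\sigma^2\le2\sigma_0^2,\qquad \|\eta1_{R^c}\|_N^2\le(\log M)^{-1/2},
\]
and also (\ref{eq:J}) if $R$ is small. The next lemma is the central step. It shows that this very weak control of the outside error is enough to make the leakage harmless.

\begin{lemma}\label{lem:leak}
Fix $C_1$. With probability tending to one, the following hold.
\begin{enumerate}[(a)]
\item $\Pi_N\big(\sigma_0^2/2\le\sigma^2\le2\sigma_0^2,\ \|\eta\|_N^2\le(\log M)^{-1/2}\big)\ge1-M^{-2}$.
\item $\Pi_N(\vartheta_R\in\Theta_R,\ \lambda_R>\Lambda_R)\le M^{-2}$ for every test cube $R$.
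\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:leak}.
\end{proof}

These lemmas lead to the main result. For a constant $\tilde C$, let $\mathcal C_N$ be the set of $w$ for which at least one of the inequalities
\begin{equation}\label{eq:main}
|T|^{-1/2}\|(w-w^*)1_T\|_2\le\tilde C\,\theta_N(\xi_T),\qquad
\|(w-w^*)1_T\|_\infty\le\tilde C\,\bar\theta_N(\xi_T)
\end{equation}
fails on at least one regular tile $T$.

\begin{theorem}\label{thm:main}
Under Assumptions (A)--(D), there is a constant $\tilde C$ such that the posterior defined by (\ref{eq:lik})--(\ref{eq:prior}) satisfies
\[
\sup\ \E^*\,\Pi_N(\mathcal C_N)\to0 .
\]
The supremum is over all $w^*$, all collections of regular tiles and all exponents $\xi_T$ allowed by (A). In particular, for every $\xi\in(0,q]$ and $L>0$ there is a constant $\tilde C$ with
\[
\sup_{w^*\in\cF_\xi(\cD,L)}\E^*\,\Pi_N\Big(\|w-w^*\|_2>\tilde C\theta_N(\xi)\ \text{ or }\ \|w-w^*\|_\infty>\tilde C\bar\theta_N(\xi)\Big)\to0 .
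\]
\end{theorem}
\begin{proof}
The full argument is in Appendix~\ref{app:main}. It has four steps.\\
\emph{Step 1:} Given the outer parameter, Lemmas~\ref{lem:sketch}--\ref{lem:leak} reduce the posterior on a test cube $R$ to a local problem. In that problem both $M\|\eta1_R\|_N^2$ and $\Delta_R$ are $O(\Lambda_R)$.\\
\emph{Step 2:} On tiles, this gives the $L_2$ bound and (\ref{eq:J}). On small cubes, it shows that the number of slab cubes is bounded.\\
\emph{Step 3:} A small cube that is already well fitted by the coarser terms of (\ref{eq:basis}) contains no slab cube.\\
\emph{Step 4:} Around any point, the bounded number of slab cubes leaves a long run of levels free of them. Step 3 applies at the end of this run, and the local $L_2$ bound becomes a pointwise bound.
\end{proof}

Suppose that $l_0\to\infty$ and that $w^*$ has smoothness $\xi\le q$ on an open set. The theorem then gives both rates on every compact subset of that set, whatever bounded values $w^*$ takes elsewhere. For example, a jump of $w^*$ along a curve affects the rates only on the tiles that meet the curve.

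\subsection{Optimality}

The next result shows that the rates in (\ref{eq:main}) cannot be improved by another oblivious sketch or by another method of inference. It holds even if the uncompressed design is made available.

\begin{theorem}\label{thm:lower}
Assume (B), and let the errors be i.i.d.\ $N(0,\sigma_*^2)$ and independent of the design. Fix $\xi,L>0$. There is $c>0$ such that, for large $M$, the following holds for every tile $T$, every random $M\times N$ matrix $\Phi$ independent of the data, and every possibly randomized estimator $\hat w$ based on $\Phi$, $\Phi y$ and the design:
\begin{align*}
\sup_{w^*\in\cF_\xi(\cD,L)}\Prob^*\big(|T|^{-1/2}\|(\hat w-w^*)1_T\|_2\ge c\,\theta_N(\xi)\big)&\ge\tfrac12,\\
\sup_{w^*\in\cF_\xi(\cD,L)}\Prob^*\big(\|(\hat w-w^*)1_T\|_\infty\ge c\,\bar\theta_N(\xi)\big)&\ge\tfrac12 .
\end{align*}
If $T=\cD$ and some predictor has conditional mean zero given the index point, then $\Phi$ may also be any function of $u_1,\dots,u_N$ and of independent randomness.
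\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

A posterior draw is a randomized estimator, so the bound applies to every prior. We finish with Gaussian priors. Part (a) below establishes the rate of GBB for their own prior under our assumptions on the sketch and the errors. Part (b) shows that such a prior cannot satisfy Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:gauss}
Fix $\xi\in(0,q]$ and $L>0$, and let $\sigma^2>0$ in (\ref{eq:lik}) be fixed.
\begin{enumerate}[(a)]
\item Assume (B)--(D). Expand each component of $w$ in tensor product B-splines of order $q$ with knot spacing $2^{-l}\asymp M^{-1/(2\xi+d)}$, and give the coefficients the prior $N(0,I)$. Then, for some $\tilde C$,
\begin{equation}\label{eq:L2}
\sup_{w^*\in\cF_\xi(\cD,L)}\E^*\,\Pi_N\big(\|w-w^*\|_2>\tilde C\theta_N(\xi)\big)\to0 .
\end{equation}
\item Let the design and the errors be as in Theorem~\ref{thm:lower}, and let $\Phi$ be independent of the data. Consider any sequence of Gaussian priors on finite expansions in bounded basis functions. If (\ref{eq:L2}) holds, then there is $c>0$ such that, for every $w^*$,
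\[
\liminf\ \E^*\,\Pi_N\big(\|w-w^*\|_\infty\ge c\,\theta_N(\xi)\sqrt{\log M}\big)\ge\tfrac13 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

The radius in (b) exceeds $\bar\theta_N(\xi)$ by a factor of order $(\log M)^{d/(4\xi+2d)}$. This is an instance of the conflict between bandwidths described by \citet{SH}. As in \citet{AW} and \citet{GRS}, the proof uses the linearity of a Gaussian posterior mean.

\section{Summary}\label{sec:summary}

We have shown that a compressed posterior can be as accurate in each region as $M$ uncompressed observations would allow, both on average and uniformly, although the sketch mixes all regions together. No oblivious sketch gives better rates.

Several questions remain. Our treatment of fast sketches needs $M=O(\sqrt N)$ and symmetric errors. For $L_p$ losses with $2<p<\infty$, interpolation in (\ref{eq:main}) leaves a logarithmic factor. The constant $K$ is far too large for practical use, and we make no claim about the mixing of Markov chain samplers for (\ref{eq:prior}).

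\appendix

\section{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}

We use three standard facts.

\emph{Matrix Chernoff bound} \citep[Theorem 1.1]{Tropp}. Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\alpha$. If $\E Y\preceq\mu I$, then $Y\preceq2\mu I$ with probability at least $1-ne^{-\mu/(3\alpha)}$. If $\E Y\succeq\mu I$, then $Y\succeq\mu I/2$ with probability at least $1-ne^{-\mu/(8\alpha)}$.

\emph{Hanson--Wright inequality} \citep[Theorem 1.1]{RV}. Let $\omega$ have i.i.d.\ uniform sign entries, and let $H\succeq0$ satisfy $\|H\|\le\alpha$ and $\tr H\le\alpha M$, so that $\|H\|_F^2\le\alpha^2M$. For $0<t\le1$,
\begin{equation}\label{eq:HW}
\Prob(|\omega^{\T}H\omega-\tr H|>t\alpha M)\le2e^{-ct^2M}.
\end{equation}

\emph{Sub-Gaussian vectors.} Call $Z\in\R^n$ \emph{standard sub-Gaussian} if $\E e^{a^{\T}Z}\le e^{|a|^2/2}$ for all $a$. Averaging over $a\sim N(0,I/2)$ and applying Markov's inequality gives
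\begin{equation}\label{eq:subg}
\E e^{|Z|^2/4}\le2^{n/2},\qquad \Prob(|Z|^2>16k\Delta)\le e^{-3\Delta}\quad\text{if } n\le k\Delta .
\end{equation}

For a test cube put $\Upsilon_R=M|R|2^{-2\bar l\xi}$. For both kinds of test cube, $M|R|\le M^{2\xi/(2\xi+d)}\Lambda_R$. Since $2^{-\bar l}\le2\{(\log M)^2/M\}^{1/d}$ and $\xi\ge\xi_0$, it follows that
\begin{equation}\label{eq:ups}
\Upsilon_R\le M^{-c}\Lambda_R .
\end{equation}
We write $\sP_U$ for the orthogonal projection on $U\subseteq\R^N$, and $\epsilon^\circ=\epsilon+r$. Under (D3) we condition throughout on a value of $\Psi$ with $\|\Psi\|\le2$.

\medskip\noindent\emph{Step 1: the design.}
By (B), the eigenvalues of $\Sigma_Q=\E\{B_Q(u_1)^{\T}x_1x_1^{\T}B_Q(u_1)\}$ are of exact order $|Q|$. The vectors $\phi_i=\Sigma_Q^{-1/2}B_Q(u_i)^{\T}x_i$ satisfy $\E\phi_i\phi_i^{\T}=I$ and $|\phi_i|^2\le C/|Q|$. We have $N|Q|\ge(\log M)^2$. The Chernoff bound and a union bound therefore show that, with probability tending to one,
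\[
\tfrac12I\preceq N^{-1}\textstyle\sum_i\phi_i\phi_i^{\T}\preceq2I,\qquad \#\{i:u_i\in Q\}\le CN|Q|\qquad\text{for all }Q\in\cQ .
\]
All norms on polynomials are equivalent, so this proves the first sentence of (a). The projection defining $w^\circ$ acts separately on each $Q\in\cQ_{\bar l}$. For any polynomial $p$,
\[
\sup_Q|w^\circ-p|\le C|Q|^{-1/2}\|(w^*-p)1_Q\|_N\le C\sup_Q|w^*-p| .
\]
Taking $p=0$, and then a Taylor polynomial of $w^*$, gives the rest of (a). In particular $\max_i|r_i|\le C$.

Under (D3), apply the Chernoff bound also to $\sum_i\phi_i\phi_i^{\T}\otimes\psi_i\psi_i^{\T}$. Its mean is $I\otimes\Psi\Psi^{\T}\preceq4I$, and its summands have norm at most $CM/(N|Q|)\le C/(\log M)^2$. With probability tending to one, it is thus at most $8I$ for all $Q$. If $f$ is a polynomial on $Q$, then $(Xf)_i=\phi_i^{\T}a$ for some $a$ with $|a|^2\le2\|f\|_N^2$. Summing over $Q\in\cQ_{\bar l}$ gives the first bound in
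\begin{equation}\label{eq:flat}
\sum_i(Xf)_i^2\,\psi_i\psi_i^{\T}\preceq16\|f\|_N^2I\quad(f\in\bar V),\qquad
\sum_{i:u_i\in Q}\psi_i\psi_i^{\T}\preceq C|Q|I\quad(Q\in\cQ).
\end{equation}
The second follows from the Chernoff bound in the same way. From now on we condition on a design with all these properties.

\medskip\noindent\emph{Step 2: the embedding.}
Fix $f\in\bar V$ with $\|f\|_N=1$. For a Gaussian sketch, $|Af|^2\sim\chi^2_M$. Under (D3), $|Af|^2=\omega^{\T}H\omega$ with $H_{ij}=(Xf)_i(Xf)_j\langle\psi_i,\psi_j\rangle$. Here $\tr H=M$, and $\|H\|\le16$ by (\ref{eq:flat}). In both cases $\big||Af|^2-M\big|\le M/4$ with probability at least $1-2e^{-cM}$. The unit sphere of $\bar V$ has a $1/4$-net of size at most $9^{\dim\bar V}=e^{o(M)}$. The norm of a quadratic form is at most twice its largest absolute value on such a net. This proves (b).

\medskip\noindent\emph{Step 3: the noise.}
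In all cases of (D), $\E\,\epsilon\epsilon^{\T}\preceq C(N/M)I$. Hence $\langle\epsilon,r\rangle=o_P(N)$ and $|\sP_{X\bar V}\epsilon|^2=o_P(N)$. By (C), $|\epsilon^\circ|^2/N=\sigma_0^2+o_P(1)$.

For a Gaussian sketch, $N|\zeta|^2/|\epsilon^\circ|^2\sim\chi_M^2$. Under (D3),
\[
|\zeta|^2-\frac MN|\epsilon^\circ|^2=\sum_{i\ne j}\omega_i\omega_j\epsilon_i^\circ\epsilon_j^\circ\langle\psi_i,\psi_j\rangle
\]
has second moment at most $C\|\Psi^{\T}\Psi\|_F^2\le CM$. In all cases, therefore, $|\zeta|^2/M=\sigma_0^2+o_P(1)$.

Let $f\in\bar V$ with $M\|f\|_N^2=1$. Given the data, $\langle Af,\zeta\rangle$ has mean $(M/N)\langle Xf,\epsilon\rangle$, and this mean has bounded second moment. The conditional variance is at most $2|\epsilon^\circ|^2/N$ for a Gaussian sketch. Under (D3), by (\ref{eq:flat}), it is at most
\[
2\sum_{i,j}(Xf)_i^2(\epsilon_j^\circ)^2\langle\psi_i,\psi_j\rangle^2\le32|\epsilon^\circ|^2/N .
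\]
Summing over an orthogonal basis of $\bar V$ gives $\|\zeta\|_{\bar V}^2=O_P(\dim\bar V)$. This proves (c).

\medskip\noindent\emph{Step 4: the randomness that remains inside a cube.}
We construct an event $\cE$ of probability tending to one, on which (a)--(c) hold. For each test cube $R$ we also construct a $\sigma$-field $\cG_R$ and a decomposition $\zeta=\zeta_R+\rho_R$. They have the following properties.
\begin{itemize}
\item[(P1)] The design, $\zeta_R$ and all vectors $A(f1_{R^c})$, $f\in\bar V$, are $\cG_R$-measurable. On $\cE$, $|\rho_R|^2\le C\Upsilon_R$.
\item[(P2)] Let $v\in\R^M$ be $\cG_R$-measurable and let $V$ be a local model at $R$. There are $Z_V\in\R^{\dim V}$ and $Z'\in\R$, each standard sub-Gaussian given $\cG_R$, such that on $\cE$
\[
\|v\|_V\le\frac{|v|}{\sqrt M}\Big\{5\sqrt{k\Delta(V)}+4|Z_V|\Big\},\qquad
|\langle\rho_R,v\rangle|\le C\frac{|v|}{\sqrt M}\,\Upsilon_R^{1/2}|Z'| .
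\]
\end{itemize}

\emph{Case (D3).} Let $\rho_R=\sum_{u_i\in R}\omega_ir_i\psi_i$. Let $\cG_R$ be generated by the design, $\Psi$, all products $\omega_i\epsilon_i$, and the signs $\omega_i$ with $u_i\notin R$. The measurability in (P1) is then clear. The bound on $|\rho_R|^2$ follows from (\ref{eq:HW}) with $\alpha=C\Upsilon_R/M$, which is allowed by (a) and (\ref{eq:flat}), and from a union bound over $R$.

The errors are independent and symmetric, so $(\omega_i\epsilon_i)_i$ is independent of $(\omega_i)_i$ given the design. The signs with $u_i\in R$ thus remain i.i.d.\ uniform given $\cG_R$. For $f\in V$ we have $\langle Af,v\rangle=\sum_{u_i\in R}\omega_i(Xf)_i\langle\psi_i,v\rangle$. By (\ref{eq:flat}),
\[
\E(e^{\langle Af,v\rangle}\mid\cG_R)\le e^{8\|f\|_N^2|v|^2},\qquad
\E(e^{t\langle\rho_R,v\rangle}\mid\cG_R)\le e^{Ct^2\Upsilon_R|v|^2/M}\quad(t\in\R).
\]
Expanding $f$ in an orthogonal basis of $V$ gives (P2).

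\emph{Cases (D1) and (D2).} Take $\rho_R=0$. With probability tending to one, every local model satisfies
\begin{equation}\label{eq:proj}
|\sP_{XV}\epsilon|^2\le16k\Delta(V)\,\sigma_*^2N/M .
\end{equation}
Under (D1) this follows from (\ref{eq:subg}) and (\ref{eq:kraft}). Under (D2) it follows from $\E|\sP_{X\bar V}\epsilon|^2\le\kappa NM^{-2}\dim\bar V=o(N/M)$.

Let $U=\{X(f1_{R^c}):f\in\bar V\}$, $\epsilon'=\epsilon^\circ-\sP_U\epsilon^\circ$ and $U'=U\oplus\R\epsilon'$. Let $\cG_R$ be generated by the uncompressed data and $\Phi\sP_{U'}$. Then (P1) holds. We have $|\sP_U\epsilon^\circ|\le|\sP_{X\bar V}\epsilon|=o_P(\sqrt N)$. By Step 3 and (b), we may therefore include in $\cE$ both (\ref{eq:proj}) and the bound
\begin{equation}\label{eq:eps}
|\Phi\epsilon'|/|\epsilon'|^2\le\tfrac54\sqrt M/(N\sigma_0)\qquad\text{for all }R .
\end{equation}
Since $XV\perp U$ and $r\perp XV$,
\[
\sP_{XV}\Phi^{\T}v=\frac{\langle\Phi\epsilon',v\rangle}{|\epsilon'|^2}\,\sP_{XV}\epsilon+\sP_{XV}(I-\sP_{U'})\Phi^{\T}v .
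\]
Given the data, $\Phi(I-\sP_{U'})$ is independent of $\Phi\sP_{U'}$. Given $\cG_R$, the last term is thus centered Gaussian with covariance at most $(|v|^2/N)I$. Now $\|v\|_V=\sqrt{N/M}\,|\sP_{XV}\Phi^{\T}v|$, so (\ref{eq:proj}) and (\ref{eq:eps}) give (P2).

\medskip\noindent\emph{Step 5: part (d).}
Apply (P2) to $v=\zeta_R$. On $\cE$ we have $|\zeta_R|^2\le2M\sigma_0^2$. By (\ref{eq:subg}) and (\ref{eq:kraft}), with probability tending to one, $|Z_V|\le4\sqrt{k\Delta(V)}$ for all $R$ and $V$. Then $\|\zeta_R\|_V^2\le882k\Delta(V)\sigma_0^2$. By (b), (P1) and (\ref{eq:ups}), $\|\rho_R\|_V^2\le2|\rho_R|^2=o(\Lambda_R)$. Part (d) follows from $\|\zeta\|_V^2\le2\|\zeta_R\|_V^2+2\|\rho_R\|_V^2$. \qed

\section{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

\emph{A slab cube can reset the fit.} We have $|B_Q(u)\gamma|\le|\gamma|_1$. If $Q\subset Q'$, each local coordinate on $Q'$ equals $a+bt$, where $t$ is the local coordinate on $Q$, $a,b\ge0$ and $a+b\le1$. Re-expanding a polynomial on $Q$ therefore does not increase the $\ell_1$ norm of its coefficients. Under the prior $|\gamma_{Q'}|_1\le3^{l(Q')}$. Hence the strict ancestors of $Q$ contribute on $Q$ a polynomial whose coefficients have $\ell_1$ norm at most $3^{l(Q)}/2$.

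Let $p$ be a polynomial whose coefficients on $Q$ have $\ell_1$ norm at most $3^{l(Q)}/4$. The slab distribution is then supported on a set containing the $\ell_1$-ball of radius $1/M$ around the value of $\gamma_Q$ that makes the partial sum equal to $p$. Conditionally on all other parameters,
\begin{equation}\label{eq:reset}
\pi\Big(z_Q=1,\ \sup_Q\Big|\sum_{Q'\supseteq Q}B_{Q'}\gamma_{Q'}-p\Big|\le\frac1M\Big)\ge M^{-K}(3^{l(Q)}M)^{-k}\ge M^{-C}.
\end{equation}
We use this only when $\sup_Q|p|\le C$ and $l(Q)\ge c\log M$, so the condition on $p$ holds. Applying it to $w^\circ$ on each cube of $\cQ_{\bar l}$ proves the last assertion of the lemma.

In a regular tile, let $p_Q$ be the Taylor polynomial of $w^*$ at the center of $Q$, so that $\sup_Q|w^*-p_Q|\le C2^{-l(Q)\xi}$. Any prescribed collection of cubes contains no slab cube with prior probability at least $(1-M^{-K})^M\ge1/2$.

\medskip\noindent\emph{Small cubes.} Under (\ref{eq:J}), $2^{J_Td}/M\le C_12^{-2J_T\xi}$, so $\tau_{J_T,l}\le C_1^{1/2}2^{-l\xi}$. For all $u\in T$ and all $l$,
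\begin{equation}\label{eq:tail}
\sum_{Q:\ l(Q)\ge l,\ z_Q=0}|B_Q(u)\gamma_Q|\le C2^{-l\xi}.
\end{equation}
If $R$ is small, then $2^{J_Td}|R|\le(C_1\log M)^{d/(2\xi+d)}\le\log M$. Hence
\begin{equation}\label{eq:Dsmall}
\Delta_R\le(2+\#S_R)\log M .
\end{equation}
Apply (\ref{eq:reset}) to $R$ and $p_R$, and require $S_R=\{R\}$. This event has probability at least $M^{-C}$. On it, $\sup_R|w-w^*|\le M^{-1}+C2^{-l(R)\xi}$ and $\Delta_R\le3\log M$. The first assertion follows from the definition of a small cube.

\medskip\noindent\emph{Tiles.} If $Q'\subseteq T$ is the parent of $Q$, write $(p_Q-p_{Q'})1_Q=B_Q\gamma_Q^*$. There is a constant $C'\ge1$ with $|\gamma_Q^*|_1\le C'2^{-l(Q)\xi}$. Let $J$ be the least integer with $2^{J(2\xi+d)}\ge(2C')^4M$, and let $l_1=\lceil J/2\rceil$. Then $l_0<l_1<J\le\bar l$. Since $\tau_{J,l}=(2^{J(2\xi+d)}/M)^{l/(2J)}2^{-l\xi}$,
\[
2C'2^{-l\xi}\le\tau_{J,l}\le C2^{-l\xi}\qquad(l_1\le l\le J).
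\]
Consider the event defined by three requirements.
\begin{itemize}
\item $J_T=J$, and the slab cubes in $T$ are exactly those of level $l_1$.
\item Each of these cubes satisfies the event in (\ref{eq:reset}) with $p=p_Q$.
\item Each $Q\subset T$ of level $l\in(l_1,J]$ satisfies $|\gamma_Q-\gamma_Q^*|_1\le2^{-J\xi}2^{-(J-l)}$.
\end{itemize}
The ball in the last requirement lies in the support of $\mathcal U(\tau_{J,l})$ and has probability at least $e^{-C(1+J-l)}$. The negative logarithm of the probability of the whole event is therefore at most
\[
K2^{Jd}|T|+\log2+C2^{l_1d}|T|\log M+C\sum_{l\le J}2^{ld}|T|(1+J-l)\le C2^{Jd}|T|\le C\Lambda_T .
\]
On the event, telescoping gives $\sup_T|w-w^*|\le C2^{-J\xi}\le C\theta_N(\xi)$. Also $\Delta_T=2^{Jd}|T|+(1+2^{l_1d}|T|)\log M\le C\Lambda_T$. This proves the first assertion for tiles.

\medskip\noindent\emph{The exponential moment.} The prior mean of $M^{(K-2)\#S_R}$ is at most $(1+M^{-2})^M\le2$. For small cubes we conclude by (\ref{eq:Dsmall}). For tiles, $J_T$ is independent of $S_T$, and (\ref{eq:prior}) shows that $\exp\{(K-2)2^{J_Td}|T|\}$ has bounded mean. \qed

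\section{Proof of Lemma~\ref{lem:leak}}\label{app:leak}

We shrink $\cE$ so that Lemma~\ref{lem:sketch}(d) also holds on it. Let $V\subseteq\bar V$, $f\in V$ and $t^2=M\|f\|_N^2$. On $\cE$, Lemma~\ref{lem:sketch}(b) and $|\langle Af,v\rangle|\le t\|v\|_V$ give
\begin{equation}\label{eq:quad}
-\|v\|_V^2-3t^2\le2\langle Af,v\rangle-|Af|^2\le4\|v\|_V^2-t^2/4 .
\end{equation}

\noindent\emph{Part (a).} Work on $\cE$. Put $\hat\sigma^2=|\zeta|^2/M$ and $h=\hat\sigma^2/\sigma^2$. Up to a factor free of the parameters, the likelihood equals
\[
\exp\Big\{-\frac M2(h-1-\log h)+\frac{h}{2\hat\sigma^2}\big(2\langle A\eta,\zeta\rangle-|A\eta|^2\big)\Big\}.
\]
Restrict its prior integral to $\|\eta\|_\infty\le1/M$ and $1\le\sigma^2/\hat\sigma^2\le1+1/M$. By Lemma~\ref{lem:prior}, Lemma~\ref{lem:sketch}(c) and (\ref{eq:quad}) with $V=\bar V$, the integral is at least $e^{-CM/\log M}$.

If $\sigma^2/\sigma_0^2\notin[1/2,2]$, then $h<0.55$ or $h>1.8$. In that case $h-1-\log h\ge c(1+h)$, and the likelihood is at most $\exp\{-cM(1+h)+ChM/\log M\}\le e^{-cM}$. Otherwise it is at most $\exp\{CM/\log M-cM\|\eta\|_N^2\}$. The complement of the event in (a) therefore has posterior probability at most $\exp\{CM/\log M-cM(\log M)^{-1/2}\}\le M^{-2}$.

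\medskip\noindent\emph{The local likelihood.} Fix a test cube $R$. Put $a_R=A(\eta1_R)$ and $t_R^2=M\|\eta1_R\|_N^2$. The likelihood is proportional to
\begin{equation}\label{eq:factor}
\sigma^{-M}\exp\Big(-\frac{|\zeta-b_R|^2}{2\sigma^2}\Big)\,e^{\cL_R},\qquad
\cL_R=\frac{2\langle a_R,\zeta-b_R\rangle-|a_R|^2}{2\sigma^2}.
\end{equation}
Only $\cL_R$ involves the inner parameters. For $V=V(R,J_T,S_R)$, Lemma~\ref{lem:sketch}(d) and the definition of the leakage give
\[
\|\zeta-b_R\|_V^2\le2\sigma_0^2\{(1800k+1)\Delta_R+\Lambda_R+\lambda_R\}.
\]
Set $K_1=15000k$. By (\ref{eq:quad}), on $\cE$ and for $\vartheta\in\Theta_R$,
\begin{equation}\label{eq:local}
-\frac{3t_R^2}{\sigma_0^2}-K_1\Delta_R-8(\Lambda_R+\lambda_R)\ \le\ \cL_R\ \le\ -\frac{t_R^2}{16\sigma_0^2}+K_1\Delta_R+8(\Lambda_R+\lambda_R).
\end{equation}
Let $I_R(\vartheta)=\int e^{\cL_R}\,d\pi(\cdot\mid\vartheta)$. On the first event in Lemma~\ref{lem:prior} we have $t_R^2\le C(\Lambda_R+\Upsilon_R)\le C\Lambda_R$, by Lemma~\ref{lem:sketch}(a). Since $K_1+1\le K-2$, Lemma~\ref{lem:prior} yields
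\begin{equation}\label{eq:I}
e^{-C\Lambda_R-8\lambda_R}\le I_R(\vartheta)\le\int\exp\Big\{\cL_R+\frac{t_R^2}{16\sigma_0^2}+\Delta_R\Big\}\,d\pi(\cdot\mid\vartheta)\le e^{C\Lambda_R+8\lambda_R}.
\end{equation}

\medskip\noindent\emph{Part (b).} We may assume that $\Theta_R$ has positive prior probability. Let $\mu_R$ be the probability measure on $\Theta_R$ given by
\[
\mu_R(d\vartheta)\propto\sigma^{-M}\exp\Big(-\frac{|\zeta_R-b_R|^2}{2\sigma^2}\Big)\pi(d\vartheta).
\]
By (P1), $\mu_R$ is $\cG_R$-measurable, and so is $b_R$ for each fixed $\vartheta$. Define
\[
\lambda_R'=|\langle\rho_R,\zeta_R-b_R\rangle|/\sigma_0^2,\qquad \bar\lambda_R=\max(\lambda_R,\lambda_R'),\qquad s=(\log M)^{1/4}.
\]

Fix $\vartheta\in\Theta_R$. On $\cE$ we have $|b_R|^2/M\le2s^{-2}$. By (P2) with $v=b_R$,
\[
s\lambda_R\le\max_V\big\{Cs^{-1}(\Delta(V)+|Z_V|^2)-s\Delta(V)\big\}_+\le\max_V\big\{|Z_V|^2/4-s\Delta(V)/2\big\}_+ .
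\]
Then (\ref{eq:subg}) and (\ref{eq:kraft}) give
\[
\E(1_{\cE}\,e^{s\lambda_R}\mid\cG_R)\le1+\sum_V2^{k\Delta(V)/2}e^{-s\Delta(V)/2}\le2 .
\]
By (P2) with $v=\zeta_R-b_R$, we have $\lambda_R'\le C\Upsilon_R^{1/2}|Z'|$ on $\cE$. By (\ref{eq:ups}),
\[
\E(1_{\cE}\,e^{s\lambda_R'}\mid\cG_R)\le2e^{Cs^2\Upsilon_R}\le2e^{\Lambda_R}.
\]
Because $\mu_R$ is $\cG_R$-measurable, Fubini's theorem gives $\E\big(1_{\cE}\int e^{s\bar\lambda_R}d\mu_R\big)\le4e^{\Lambda_R}$. Apply Markov's inequality, $\Lambda_R\ge\log M$ and a union bound. With probability at least $\Prob(\cE)-4/M$, the event $\cE$ occurs and
\begin{equation}\label{eq:cavity}
\int e^{s\bar\lambda_R}\,d\mu_R\le e^{3\Lambda_R}\qquad\text{for all test cubes }R .
\end{equation}

It remains to pass from $\mu_R$ to the posterior. By (\ref{eq:factor}), the marginal posterior of $\vartheta$, restricted to $\Theta_R$, has a $\mu_R$-density proportional to
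\[
W(\vartheta)=I_R(\vartheta)\exp\Big(-\frac{2\langle\rho_R,\zeta_R-b_R\rangle+|\rho_R|^2}{2\sigma^2}\Big).
\]
By (\ref{eq:I}), (P1) and (\ref{eq:ups}), $|\log W|\le C\Lambda_R+10\bar\lambda_R$. By (\ref{eq:cavity}), $\mu_R(\bar\lambda_R\le\Lambda_R)\ge1/2$. Consequently
\[
\Pi_N(\vartheta\in\Theta_R,\ \bar\lambda_R>\Lambda_R)
\le\frac{\int_{\bar\lambda_R>\Lambda_R}W\,d\mu_R}{\int_{\bar\lambda_R\le\Lambda_R}W\,d\mu_R}
\le\frac{e^{C\Lambda_R}\,e^{-(s-10)\Lambda_R}\,e^{3\Lambda_R}}{\frac12e^{-(C+10)\Lambda_R}} .
\]
Since $s\to\infty$, the right side is eventually at most $M^{-2}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work on the events of Lemmas~\ref{lem:sketch} and~\ref{lem:leak}. Call $\vartheta_R$ \emph{good} if $\vartheta_R\in\Theta_R$ and $\lambda_R\le\Lambda_R$.

\medskip\noindent\emph{Step 1: local contraction.}
Given $\vartheta_R$, the posterior of the inner parameters has density $e^{\cL_R}/I_R$ with respect to their prior. If $\vartheta_R$ is good, (\ref{eq:I}) shows that $\exp\{t_R^2/(16\sigma_0^2)+\Delta_R\}$ has conditional posterior mean at most $e^{C\Lambda_R}$. By Markov's inequality,
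\begin{equation}\label{eq:step1}
\Pi_N\big(M\|\eta1_R\|_N^2+\Delta_R>C\Lambda_R\mid\vartheta_R\big)\le M^{-2}.
\end{equation}

\medskip\noindent\emph{Step 2: tiles, then small cubes.}
By Lemma~\ref{lem:leak} and (\ref{eq:step1}), outside a set of posterior probability $O(1/M)$ every regular tile satisfies $M\|\eta1_T\|_N^2+\Delta_T\le C\Lambda_T$. Lemma~\ref{lem:sketch}(a), applied on the cubes of $\cQ_{\bar l}$, then gives
\[
\|(w-w^*)1_T\|_2^2\le C\|\eta1_T\|_N^2+C|T|2^{-2\bar l\xi}\le C|T|\theta_N(\xi)^2 .
\]
This is the first inequality in (\ref{eq:main}). The bound on $\Delta_T$ gives $2^{J_Td}\le CM^{d/(2\xi+d)}$. None of the constants for tiles involves $C_1$, so we can now fix $C_1$ such that this last bound implies (\ref{eq:J}).

Apply Lemma~\ref{lem:leak} and (\ref{eq:step1}) to the small cubes with this $C_1$. There is an integer constant $C_2$ such that, outside a set of posterior probability $O(1/M)$, every small cube $R$ has a good outer parameter and satisfies
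\begin{equation}\label{eq:step2}
M\|\eta1_R\|_N^2\le C_2\log M,\qquad \#S_R\le C_2 .
\end{equation}

\medskip\noindent\emph{Step 3: well fitted cubes contain no slab cube.}
For a small cube $R$ define
\[
f_R=\sum_{Q\supsetneq R}B_Q\gamma_Q-w^\circ,\qquad m_R=\sup_R|f_R|+2^{-l(R)\xi}.
\]
Both are determined by $\vartheta_R$. By (\ref{eq:tail}),
\begin{equation}\label{eq:empty}
S_R=\emptyset\quad\Longrightarrow\quad\sup_R|\eta|\le Cm_R .
\end{equation}
By Lemma~\ref{lem:sketch}(a), there is thus a constant $c_3>0$ such that $S_R=\emptyset$ and $M|R|m_R^2\le c_3\log M$ together imply $3t_R^2/\sigma_0^2\le\log M$.

Suppose that $\vartheta_R$ is good and $M|R|m_R^2\le c_3\log M$. Restrict the integral defining $I_R$ to $\{S_R=\emptyset\}$. By (\ref{eq:local}) and (\ref{eq:Dsmall}), $I_R\ge\frac12M^{-2K_1-17}$. On the other hand, $\pi(\#S_R=n\mid\vartheta_R)\le M^{n}M^{-Kn}$, so
\[
\int_{S_R\ne\emptyset}e^{\cL_R}\,d\pi(\cdot\mid\vartheta_R)\le\sum_{n\ge1}M^{(1-K)n}M^{K_1(2+n)+16}\le2M^{3K_1+17-K}.
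\]
Hence $\Pi_N(S_R\neq\emptyset\mid\vartheta_R)\le4M^{5K_1+34-K}\le M^{-2}$. Outside a further set of posterior probability $O(1/M)$, every small cube therefore satisfies
\begin{equation}\label{eq:step3}
M|R|m_R^2\le c_3\log M\quad\Longrightarrow\quad S_R=\emptyset .
\end{equation}

\medskip\noindent\emph{Step 4: the pointwise bound.}
The rest is deterministic. Take parameters that satisfy (\ref{eq:J}), (\ref{eq:step2}) and (\ref{eq:step3}), and a point $u$ in a regular tile. Let $j$ be the least integer with $2^{j(2\xi+d)}\ge M/\log M$, and let $R_i$ be the cube of level $j+i$ that contains $u$. Since $\bar l-j\ge c\log M$, the cubes $R_i$ with $i$ bounded are all small.

Let $\nu\ge1$ be an integer constant, to be fixed below. The counts $\#S_{R_i}$ are nonincreasing in $i$ and at most $C_2$. So there is an $i\in\{0,\nu,\dots,C_2\nu\}$ with $\#S_{R_i}=\#S_{R_{i+\nu}}$. For this $i$, every slab cube contained in $R_i$ is contained in $R_{i+\nu}$.

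On $R_i$, the function $w^\circ$ is within $C2^{-(j+i)\xi}$ of a polynomial. Hence $f_{R_i}$ is within $C2^{-(j+i)\xi}$ of a polynomial $p$. Let $R'$ be a child of $R_i$ other than $R_{i+1}$. No slab cube contained in $R_i$ meets $R'$. By (\ref{eq:tail}), $|\eta-p|\le C2^{-(j+i)\xi}$ on $R'$. Polynomials satisfy $\sup_{R_i}|p|\le C\sup_{R'}|p|$. By Lemma~\ref{lem:sketch}(a), (\ref{eq:step2}) and the smallness of $R_i$,
\[
M|R_i|m_{R_i}^2\le CM\|\eta1_{R'}\|_N^2+CM|R_i|2^{-2(j+i)\xi}\le C\log M .
\]
None of $R_i,\dots,R_{i+\nu-1}$ is a slab cube, so (\ref{eq:tail}) gives $m_{R_{i+\nu}}\le Cm_{R_i}$. Thus
\[
M|R_{i+\nu}|\,m_{R_{i+\nu}}^2\le C_4\,2^{-\nu d}\log M,
\]
where $C_4$ does not depend on $\nu$.

Fix $\nu$ so that $C_42^{-\nu d}\le c_3$. By (\ref{eq:step3}), $S_{R_{i+\nu}}=\emptyset$. By (\ref{eq:empty}),
\[
|\eta(u)|^2\le\frac{C\log M}{M|R_{i+\nu}|}\le C\,2^{(C_2+1)\nu d}\,\frac{2^{jd}\log M}{M}\le C\bar\theta_N(\xi)^2 .
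\]
Finally, $|w^\circ(u)-w^*(u)|\le C2^{-\bar l\xi}\le C\bar\theta_N(\xi)$. This proves the second inequality in (\ref{eq:main}).

We have shown that $\Pi_N(\mathcal C_N)=O(1/M)$ on an event whose probability tends to one uniformly. The last assertion of the theorem follows by taking every tile to be regular with $\xi_T=\xi$ and summing the squared $L_2$ bounds. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix smooth functions $\varphi_1,\varphi_2$ with values in $[0,1]$, maximum $1$ and disjoint compact supports in $(0,1)^d$. For a level $l>l_0$ and each of the $n=2^{ld}|T|$ cubes $Q\subset T$ in $\cQ_l$, put
\[
\varphi_Q(u)=(c_{Q1}\varphi_1+c_{Q2}\varphi_2)\big(2^l(u-u_Q)\big)\,(1,0,\dots,0)^{\T}.
\]
We choose the unit vector $(c_{Q1},c_{Q2})$ so that $\E\{x_1^{\T}\varphi_Q(u_1)\}=0$, which is a single linear constraint. Then $2^{-1/2}\le\|\varphi_Q\|_\infty\le1$ and $\|\varphi_Q\|_2^2\asymp|Q|$. There is $a_0>0$ such that
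\[
w_s=a2^{-l\xi}\sum_Qs_Q\varphi_Q\in\cF_\xi(\cD,L)\qquad\text{for all }0<a\le a_0,\ s\in[-1,1]^n .
\]

Let $\sP$ be the projection on the row space of $\Phi$, so that $\tr\sP\le M$. Let $f$ be a linear combination of the $\varphi_Q$. The entries of $Xf$ are i.i.d.\ with mean zero and are independent of $\sP$. Hence $\E|\sP Xf|^2=\E\sum_i\sP_{ii}(Xf)_i^2$, and for $s\in[-1,1]^n$,
\begin{equation}\label{eq:info}
\E\Big|\sP X\sum_Qs_Q\varphi_Q\Big|^2\le CM|T|,\qquad \sum_Q\E|\sP X\varphi_Q|^2\le CM|T| .
\end{equation}
In the last case of the theorem, relabel so that the centered predictor is the first. Given $\Phi$ and the index points, the entries of $Xf$ are again independent with mean zero, so the same identity holds. Since $\sum_Q(X\varphi_Q)_i^2\le\kappa^2$ and $|T|=1$, (\ref{eq:info}) holds in this case too.

Given $\Phi$, observing $\Phi y$ is equivalent to observing $\sP y$. The Kullback--Leibler divergence of the law of the observations under $w_s$ from their law under $w=0$ is therefore $\E|\sP Xw_s|^2/(2\sigma_*^2)$. We use Fano's inequality in the following form. If $n'$ hypotheses have average divergence $\bar K$ from a common law, then any randomized test identifies the true one with average probability at most $(\bar K+\log2)/\log n'$.

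For the $L_2$ bound, let $l$ be the least integer with $2^{l(2\xi+d)}\ge M$. The Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsybakov} provides at least $2^{n/8}$ vectors $s\in\{0,1\}^n$ at mutual Hamming distance at least $n/8$. The corresponding functions are $ca|T|^{1/2}\theta_N(\xi)$ apart in $L_2$. By (\ref{eq:info}), $\bar K\le Ca^22^{-2l\xi}M|T|\le Ca^2n$.

For the supremum norm bound, let $l$ be the least integer with $2^{l(2\xi+d)}\ge M/\log M$, and let $s$ range over the $n\ge M^c$ coordinate vectors. The corresponding functions are $ca\bar\theta_N(\xi)$ apart in the supremum norm. By (\ref{eq:info}), $\bar K\le Ca^22^{-2l\xi}M|T|/n\le Ca^2\log M$.

In each case, a small constant $a$ makes the Fano bound at most $1/2$. An estimator whose error is less than half the separation identifies the true hypothesis. This proves both inequalities. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

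Write $\theta_N=\theta_N(\xi)$.

\medskip\noindent\emph{Part (a).}
Write $w=B\gamma$, where $\gamma$ has dimension $H\asymp2^{ld}\asymp M\theta_N^2$. Tensor product B-splines satisfy $\|B\gamma\|_2^2\asymp|\gamma|^2/H$, and there is $\gamma^*$ with $\|B\gamma^*-w^*\|_\infty\le C2^{-l\xi}$ \citep[Chapter 12]{Schumaker}. In particular $|\gamma^*|^2\le CH$.

Lemma~\ref{lem:sketch} does not involve the prior, and we apply it with $l_0=0$. The splines lie in $V=V(\cD,l,\emptyset)$. The matrix $F=AB$ therefore has singular values of exact order $\sqrt{M/H}$. Moreover $\|\zeta\|_V^2\le CH$ and $|A(w^\circ-B\gamma^*)|^2\le CH$. The posterior mean $\hat\gamma$ satisfies
\[
\hat\gamma-\gamma^*=(F^{\T}F+\sigma^2I)^{-1}\big\{F^{\T}\zeta+F^{\T}A(w^\circ-B\gamma^*)-\sigma^2\gamma^*\big\}.
\]
Each term in braces has norm at most $C\sqrt M$, so $|\hat\gamma-\gamma^*|^2\le CH^2/M$. The posterior covariance is at most $C(H/M)I$. By (\ref{eq:subg}), $|\gamma-\hat\gamma|^2\le CH^2/M$ with posterior probability tending to one. Then $\|B(\gamma-\gamma^*)\|_2^2\le CH/M\le C\theta_N^2$, which proves (\ref{eq:L2}).

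\medskip\noindent\emph{Part (b).}
Use the functions $w_s$ of Appendix~\ref{app:lower} with $T=\cD$ and $a=a_0$. Choose $l$ so that $\alpha=a_02^{-l\xi}$ lies between $C_5\theta_N$ and $2^\xi C_5\theta_N$, where $C_5$ is a large constant. Then $n=2^{ld}\asymp M\theta_N^2$. Let $\ell_Q(f)=\int f^{\T}\varphi_Q/\|\varphi_Q\|_2^2$. These functionals satisfy
\[
\sum_Q\ell_Q(f)^2\le Cn\|f\|_2^2,\qquad |\ell_Q(f)|\le C\|f\|_\infty .
\]

The posterior is Gaussian, with a mean that is affine in $\Phi y$ and a covariance that does not depend on $y$. A posterior draw can therefore be represented so that
\[
\ell_Q(w)=\langle t_Q,y\rangle+\upsilon_Q .
\]
The vectors $t_Q$ lie in the row space of $\Phi$ and are determined by $\Phi$ and the design. Given $\Phi$ and the design, $\upsilon$ is independent of $\epsilon$ and its law does not depend on $w^*$.

Put $h_Q=\sP X\varphi_Q$ and $\Gamma_{QQ'}=\langle t_Q,h_{Q'}\rangle$. If $w^*=w_s$, then
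\[
\big(\ell_Q(w-w_s)\big)_Q=\alpha(\Gamma-I)s+\upsilon',
\]
where $\upsilon'_Q=\langle t_Q,\epsilon\rangle+\upsilon_Q$ does not involve $s$. Let $s$ be uniform on $\{-1,1\}^n$. If $C_5$ is large enough, (\ref{eq:L2}) shows that this vector has norm at most $\alpha\sqrt n/4$ with probability tending to one. The same holds with $-s$ in place of $s$. Subtracting, $|(\Gamma-I)s|^2\le n/16$ with probability tending to one.

For a fixed matrix $G\ne0$ we have $\E|Gs|^2=\|G\|_F^2$ and $\E|Gs|^4\le3\|G\|_F^4$. The Paley--Zygmund inequality gives $\Prob(|Gs|^2>\|G\|_F^2/2)\ge1/12$. Hence $\|\Gamma-I\|_F^2\le n/8$ with probability tending to one. By (\ref{eq:info}) and Markov's inequality, $\sum_Q|h_Q|^2\le CM$ with probability at least $3/4$.

Suppose that both of these events occur. For at least $n/4$ cubes $Q$, the $Q$-th column of $\Gamma-I$ has norm at most $1/2$ and $|h_Q|^2\le4CM/n$. For two distinct such cubes,
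\[
\langle t_Q-t_{Q'},h_Q\rangle=\Gamma_{QQ}-\Gamma_{Q'Q}\ge1-2^{-1/2},
\]
so $|t_Q-t_{Q'}|\ge c\sqrt{n/M}\ge c\theta_N$.

Sudakov's inequality states that $n'$ centered jointly Gaussian variables at mutual $L_2$ distance at least $\delta$ have expected maximum at least $c\delta\sqrt{\log n'}$. Also, the median of a seminorm of a centered Gaussian vector is at least an absolute constant times its mean \citep[Chapter 3, for both facts]{LT}. Given $\Phi$ and the design, we thus have $\max_Q|\langle t_Q,\epsilon\rangle|\ge c\theta_N\sqrt{\log M}$ with probability at least $1/2$.

For any $w^*$, the vector $(\ell_Q(w-w^*))_Q$ is $(\langle t_Q,\epsilon\rangle)_Q$ plus a conditionally independent shift. By Anderson's inequality, shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Therefore $\|w-w^*\|_\infty\ge c\theta_N\sqrt{\log M}$ with probability at least $3/8-o(1)$. \qed

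\end{document}
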